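# Growth Thresholds for Deterministic Solutions of the Infinite Linear Program for Finitely Branching Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite linear program for an average cost semi-Markov decision process yields a stationary randomized policy together with an invariant distribution. We study when this policy can be taken deterministic. We keep the weak continuity, strict unboundedness and other standing assumptions of Klabjan and Adelman, drop their recurrence assumption, and consider Borel models with finitely many actions at each state and finitely many successors for each action. For a Dirac's transition law, a deterministic optimal solution exists if the number of states reachable in $n$ steps grows subexponentially. For a general law, it exists if this number grows linearly. Both thresholds are sharp. In particular, joint replenishment with constant demand rates, bounded storage and a finite menu of shipments always has a deterministic optimal solution. In contrast, we construct a single-item model with a finite menu, two-valued demand and a continuous cost whose only optimal solution randomizes.

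## 1 Introduction

Klabjan and Adelman (2006) formulate an infinite linear program for a semi-Markov decision process (SMDP) with a weakly continuous transition law. Its optimal solutions are stationary randomized policies paired with invariant distributions. They note the difficulty of obtaining deterministic policies by this approach, and they obtain one for Dirac's transition laws, where the state and the action determine the next state. Their argument requires that any state can be reached from any other at uniformly bounded cost and time. This is impossible on an uncountable state space with finitely many actions, for example when inventory is shipped in fixed batches. Moreover, their policy is built from a dual solution, and it is not claimed to have an invariant distribution.

We ask when the linear program itself has a deterministic optimal solution. For countable models, under recurrence conditions, its extreme points are deterministic; see Borkar (1988) and Altman and Shwartz (1991). Arapostathis and Yüksel (2023) obtain such results on Borel spaces using a minorization condition. When each action has finitely many successors, a minorizing measure is atomic, so this method does not reach nonatomic invariant distributions. The linear programming results of Hernández-Lerma and Lasserre (1999) and Yu (2019) obtain deterministic policies from an optimality equation, under additional conditions on the dual. Feinberg, Kasyanov and Zadoianchuk (2012) obtain them from bounds on relative discounted values. Neither route by itself supplies an invariant distribution. For total cost, extreme finite occupation measures are deterministic in great generality (Piunovskiy and Zhang (2024)).

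In this paper we consider *finitely branching* models, in which each state has finitely many actions and each action has finitely many successors. Let $N_n(x)$ be the number of states reachable from $x$ in at most $n$ steps. Under Assumptions A1–A8 of Klabjan and Adelman, which include no recurrence condition, we determine exactly which bounds on $N_n$ guarantee a deterministic optimal solution.

For a general transition law, it suffices that $\liminf_n N_n(x)/n<\infty$ for every $x$. No superlinear bound suffices, however slowly it exceeds $n$. The counterexample is a single-item inventory system with two-valued demand.

For a Dirac's transition law, it suffices that $\liminf_n n^{-1}\log N_n(x)=0$ for every $x$. More precisely, the entropy of the randomization in an extreme solution is at most the exponential growth rate of $N_n$, and equality occurs for every positive rate. Thus Dirac's laws, although they lack smoothness, tolerate much faster growth than stochastic laws. We also show that the recurrence assumption cannot replace a growth condition. There is a smooth model on $[0,1]$, with a continuum of actions, that satisfies all the assumptions of Klabjan and Adelman and whose only optimal solution randomizes.

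Our negative results concern solutions of the linear program. They do not exclude average cost optimal deterministic policies that have no invariant distribution.

Several ideas come from other areas. Testing extremality by bounded perturbations goes back to Douglas (1964). For Dirac's laws, feasible solutions are circulations in the sense of Lovász (2021). Related perturbation arguments are used for fractional matchings by Bowen, Kun and Sabok (2021) and for extreme flows by Yu, Zhang and Zhou (2026). Bounding entropy by growth is classical for random walks on groups; see Kaimanovich and Vershik (1983). Our examples start from a uniquely ergodic subshift of positive entropy. The Dirac examples are direct translations of this known object, while the stochastic example requires a further construction.

Section 2 describes the model. Section 3 treats general transition laws, and Section 4 treats Dirac's laws.

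## 2 Semi-Markov Control Model

The state space $X$ and the action space $A$ are Borel spaces. The admissible sets $A(x)$ are nonempty, and $K=\{(x,a):a\in A(x)\}$ is Borel. At $(x,a)\in K$ the expected cost is $c(x,a)$, the mean holding time is $\tau(x,a)$, and the next state has law $Q(\cdot|x,a)$. We write $Qu(x,a)=\int u(y)\,Q(dy|x,a)$. The average cost of a policy $\pi$ with initial distribution $\nu$ is

$$J(\pi,\nu)=\limsup_{n\to\infty}\frac{\mathbb E^\pi_\nu\sum_{i<n}c(x_i,a_i)}{\mathbb E^\pi_\nu\sum_{i<n}\tau(x_i,a_i)},$$

and $J^*$ is its infimum over all $\pi$ and $\nu$. The law $Q$ is a *Dirac's transition law* if $Q(\cdot|x,a)=\delta_{s(x,a)}$ for a measurable map $s$.

**Definition 1.** The model is *finitely branching* if every $A(x)$ is finite and every $Q(\cdot|x,a)$ is concentrated on a finite set. In this case $N_n(x)$ is the number of states that can be reached from $x$ by at most $n$ admissible transitions of positive probability.

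We use the Lusin–Novikov theorem in the following form: if a Borel subset of a product of Borel spaces has finite sections, then the points of the sections can be listed by Borel functions (Kechris (1995), Theorem 18.10). In particular, a finitely branching model has a stationary deterministic policy. The image of a measure $\nu$ under a map $F$ is denoted by $F\nu$.

## 3 Linear Programming and Deterministic Solutions

### 3.1 The Linear Program

Let $w=\tau+c$ and $w_0(x)=\inf_{a\in A(x)}w(x,a)$. We keep the numbering of the assumptions in Klabjan and Adelman (2006).

**Assumption A1.** $w$ is lower semicontinuous, and $w(x,\cdot)$ has compact sublevel sets in $A(x)$.

**Assumption A2.** Both $\tau$ and $c$ are measurable and nonnegative.

**Assumption A3.** $w\ge1$.

**Assumption A4.** $Qw_0\le kw$ for some constant $k$.

**Assumption A5.** $J^*<\infty$.

**Assumption A6.** $Qu$ is continuous whenever $u$ is bounded and continuous.

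**Assumption A7.** $\tau$ is bounded and continuous.

**Assumption A8.** There are compact sets $K_n\uparrow K$ with $\inf_{K\setminus K_n}w\to\infty$.

A finite signed measure $\mu$ on $K$, with marginal $\hat\mu$ on $X$, is *balanced* if

$$\hat\mu(B)=\int_KQ(B|x,a)\,\mu(d(x,a))\qquad\text{for every Borel }B\subseteq X.$$

The linear program is

$$\min\Big\{\int c\,d\mu:\ \mu\ge0\text{ is balanced},\ \int\tau\,d\mu=1,\ \int w\,d\mu<\infty\Big\}.\tag{P}$$

Let $\mathcal P$ be the convex set of balanced probability measures. Each $\mu\in\mathcal P$ has the form $\hat\mu(dx)\pi(da|x)$, where $\pi$ is a stationary randomized policy with invariant distribution $\hat\mu$. We write $\mathbb P$ for the law of the corresponding stationary chain $Z_i=(x_i,a_i)$, $i\in\mathbb Z$, and $\mathbb P_x$ for the law of the chain started at $x$.

**Definition 2.** A measure on $K$ is *deterministic* if it is concentrated on the graph of a stationary deterministic policy. A measure is *extreme* if it is an extreme point of $\mathcal P$.

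### 3.2 Results

We rely on two known theorems.

**Theorem 1** (Klabjan and Adelman (2006)). *Under Assumptions A1–A8, the minimum in (P) is attained and equals $J^*$.*

Hence (P) has a deterministic optimal solution exactly when some stationary deterministic policy $f$ has an invariant distribution $\nu$ with $J(f,\nu)=J^*$.

The second is the finite alphabet form of the Jewett–Krieger theorem, applied to a Bernoulli shift. See Krieger (1972) and Denker, Grillenberger and Sigmund (1976).

**Theorem 2.** *If $0<h<\log m$, there is a two-sided subshift on $\{1,\dots,m\}$ that has exactly one invariant probability measure and, with this measure, is isomorphic to a Bernoulli shift of entropy $h$.*

Let $\mathcal L$ be the set of finite words of this subshift. Let $Y$ be the compact set of its left halves $y=\cdots y_{-1}y_0$, and let $T:Y\to Y$ delete the last letter. We use three standard consequences of Theorem 2, the last of which follows from the variational principle.

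- $T$ has a unique invariant probability $\lambda$, and $\lambda$ is ergodic for every power of $T$.
- Under $\lambda$, the conditional entropy of $y_0$ given $Ty$ is $h$.
- $\mathcal L$ has $e^{hn+o(n)}$ words of length $n$.

The next two lemmas reduce our positive results to properties of extreme measures.

**Lemma 1.** *Under Assumptions A1–A8, some optimal solution of (P) is a multiple of an extreme measure.*

*Proof.* Every $\mu\in\mathcal P$ satisfies $\int(c-J^*\tau)\,d\mu\ge0$. This is clear if $\int\tau\,d\mu=0$ or $\int c\,d\mu=\infty$, and otherwise it follows from Theorem 1 after scaling. Thus

$$\mathcal O=\Big\{\mu\in\mathcal P:\int(c-J^*\tau)\,d\mu\le0\Big\}$$

is a face of $\mathcal P$, and it is nonempty by Theorem 1. On $\mathcal O$ we have

$$1\le\int w\,d\mu=(1+J^*)\int\tau\,d\mu\le(1+J^*)\sup\tau.\tag{1}$$

So $\mathcal O$ is tight by A8. It is weakly closed by A1, A6 and A7, and hence compact. The Krein–Milman theorem gives an extreme point $\mu$ of $\mathcal O$, which is also extreme in $\mathcal P$. By (1), $\mu/\int\tau\,d\mu$ is well defined, and it is optimal. □

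**Lemma 2.** *Let $\mu$ be extreme. Every balanced signed measure $\nu$ with $|\nu|\le C\mu$ for some constant $C$ equals $\nu(K)\mu$. Moreover, the stationary chain $(Z_i)$ is ergodic.*

*Proof.* For small $\epsilon>0$, both measures $\mu\pm\epsilon(\nu-\nu(K)\mu)$ belong to $\mathcal P$. This proves the first statement.

By the Markov property and stationarity, a shift invariant event coincides almost surely with $\{x_0\in B\}$ for some Borel set $B$. Then $1_B(x_0)=1_B(x_1)$ almost surely, so the restriction of $\mu$ to $B\times A$ is balanced. The first statement gives $\hat\mu(B)\in\{0,1\}$. □

#### 3.2.1 Linear Growth

**Theorem 3.** *In a finitely branching model, let $\mu$ be extreme and not deterministic. Then $N_n(x)/n\to\infty$ for $\hat\mu$-almost every $x$.*

*Consequently, if such a model satisfies Assumptions A1–A8 and $\liminf_nN_n(x)/n<\infty$ for every $x$, then (P) has a deterministic optimal solution.*

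Let $\Delta$ be the set of states at which $\pi(\cdot|x)$ is not a point mass. By hypothesis $\hat\mu(\Delta)>0$.

**Lemma 3.** *Almost surely, $(x_i)_{i\ge0}$ visits infinitely many distinct states of $\Delta$.*

*Proof.* We first show that $\hat\mu$ has no atom in $\Delta$, by the usual excursion argument. Suppose that $y\in\Delta$ is an atom, and choose $b$ with $0<\pi(b|y)<1$. Let $R=\min\{i\ge1:x_i=y\}$, which is almost surely finite on $\{x_0=y\}$. Define

$$\nu(C)=\sum_{i\ge0}\mathbb P\big(Z_0=(y,b),\ R>i,\ Z_i\in C\big).$$

Shifting the $i$th event back by $i$ steps gives disjoint subsets of $\{Z_0\in C\}$, so $\nu\le\mu$. The excursion starts and ends at $y$, so $\nu$ is balanced. But $\nu$ charges $(y,b)$ and no other action at $y$. It is therefore not a multiple of $\mu$, contrary to Lemma 2.

Now apply the ergodic theorem to $\Delta$ and to the members of a countable base of $X$. Outside a single null set, $\Delta$ is visited with positive frequency, while every $y\in\Delta$ is visited with upper frequency at most $\inf_{U\ni y}\hat\mu(U)=0$, where $U$ ranges over the base. The statement follows. □

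*Proof of Theorem 3.* Fix $n$ and put $m_x=\sum_{i=0}^n\mathbb P_x(Z_i\in\cdot)$. Then $\int m_x\,\hat\mu(dx)=(n+1)\mu$. Let $U_n(x)$ be the finite set of atoms of $m_x$, and let $V_n(x)$ be its projection on $X$. We claim that

$$|U_n(x)|\le|V_{n+1}(x)|+1\qquad\text{for $\hat\mu$-almost every }x.\tag{2}$$

A signed measure on $U_n(x)$ is balanced and has total mass zero if it satisfies $|V_{n+1}(x)|+1$ homogeneous linear equations. Wherever the inequality in (2) fails, there is therefore a nonzero solution $\zeta_x$. We scale it so that $|\zeta_x|\le m_x$, and we put $\zeta_x=0$ at all other states. The solution can be chosen Borel in $x$: list $U_n(x)$ and $V_{n+1}(x)$ by Borel functions, and apply Gaussian elimination with a fixed pivoting rule.

For a Borel set $C\subseteq K$, the signed measure

$$\nu=\int\operatorname{sign}(\zeta_x(C))\,\zeta_x\ \hat\mu(dx)$$

is balanced, has total mass zero, and satisfies $|\nu|\le(n+1)\mu$. It vanishes by Lemma 2, so $\int|\zeta_x(C)|\,\hat\mu(dx)=\nu(C)=0$. Letting $C$ range over a countable generating algebra shows that $\zeta_x=0$ almost everywhere. This proves (2).

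At least two actions are used at each state of $\Delta$, so $|U_n(x)|\ge|V_n(x)|+|V_n(x)\cap\Delta|$. Hence, for almost every $x$ and every $n$,

$$|V_{n+1}(x)|-|V_n(x)|\ge|V_n(x)\cap\Delta|-1.$$

The right side tends to infinity almost everywhere by Lemma 3. Since $N_n(x)\ge|V_n(x)|$, the first statement follows. The second then follows from Lemma 1. □

#### 3.2.2 An Inventory Model with Barely Superlinear Growth

Consider a single item with stock equation

$$x_{n+1}=x_n+a_n-D_n,\qquad\tau\equiv1.\tag{3}$$

The demands $D_n$ are independent. They equal $300$ with probability $2/3$ and $250$ with probability $1/3$. Let $G=\mathbb Z+\sqrt2\,\mathbb Z$.

**Theorem 4.** *Let $\varphi(n)/n\to\infty$. There is a finite set $A\subset G\cap(0,\infty)$ of order quantities for which (3) has the following properties.*

*(a) There are a closed set $X\subset[0,\infty)$ and admissible sets $A(x)\subseteq A$, with closed graph $K^*$, that keep the stock in $X$. With $c(x,a)=x$, the model satisfies Assumptions A1–A8, and $\sup_xN_n(x)\le\varphi(n)$ for all large $n$. It has exactly one balanced probability $\mu^*$, and $\mu^*$ is not deterministic.*

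*(b) If instead $X=\mathbb R$ and $A(x)=A$ for every $x$, there is a continuous cost with $|x|/150\le c(x,a)\le C(1+|x|)$ for which Assumptions A1–A8 hold and $\mu^*$ is the only optimal solution of (P).*

The controller will write a sequence from $Y$ one letter at a time, while the noise may erase letters. Unique ergodicity forces any stationary way of doing this to randomize. Each letter is written or erased by crossing a bridge of intermediate states. Some bridges are very long, which keeps $N_n$ small. A drift toward the ends of the bridges keeps the invariant measure finite.

We first store the sequence so that writing a letter almost always changes only finitely many coordinates. This is a concrete instance of the hyperfiniteness of countable-to-one maps; see Connes, Feldman and Weiss (1981).

Fix $Y$ from Theorem 2 with $m=2$. Let $W$ be the set of sequences of *registers* $\omega=(\omega_0,\omega_1,\dots)$ such that $\omega_k$ is empty or a word of length $2^k$, and $\omega_k\cdots\omega_1\omega_0\in\mathcal L$ for every $k$. Put

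$$E=\{(\omega,b)\in W\times\{1,2\}:\ \omega_k\cdots\omega_0b\in\mathcal L\text{ for every }k\}.$$

Both sets are compact in the product topology. Every $\omega$ admits at least one $b$, because words of $\mathcal L$ extend to the right.

Define $o,\sigma:E\to W$ as follows. Let $o(\omega,b)=\omega$. To obtain $\sigma(\omega,b)$, find the lowest empty register $k$, put $\omega_{k-1}\cdots\omega_0b$ into it, and empty the registers below it. If no register is empty, let $\sigma(\omega,b)$ be the sequence $\omega^\emptyset$ of empty registers.

List the words of $\mathcal L$ whose length is a power of two as $v_1,v_2,\dots$, with nondecreasing lengths $2^{k_1},2^{k_2},\dots$. Let $W_r$ be the set of $\omega$ whose lowest nonempty register holds $v_r$, and let $E_r=\sigma^{-1}(W_r)$. These sets are open and closed, and $\sigma:E_r\to W_r$ is a homeomorphism. The sets $W_r$ partition $W\setminus\{\omega^\emptyset\}$.

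**Lemma 4.** *There is exactly one probability $\eta$ on $E$ with $o\eta=\sigma\eta$. It has the following properties.*

*(a) For every $k\ge0$, $\eta\big(\bigcup_{r:k_r=k}E_r\big)=2^{-k-1}$.*

*(b) Under $\eta$, the letter $b$ is not almost surely a function of $\omega$.*

*(c) Every finite signed measure $j$ on $\bigcup_rE_r$ with $oj=\sigma j$ is a multiple of $\eta$.*

*Proof.* Let $\mathbb Z_2$ be the group of dyadic integers, with Haar probability $\chi$. For $(y,t)\in Y\times\mathbb Z_2$, cut consecutive words off the right end of $y$, one of length $2^k$ for each binary digit $t_k=1$, in increasing order of $k$. Storing them in the corresponding registers defines $p(y,t)\in W$. Put

$$F(y,t)=(Ty,t-1),\qquad q(y,t)=\big(p(F(y,t)),\,y_0\big)\in E.$$

Then $o\circ q=p\circ F$ and $\sigma\circ q=p$. Hence $\eta=q(\lambda\times\chi)$ satisfies $o\eta=\sigma\eta$. Property (a) gives the law of the lowest nonzero digit of $t$. Property (b) holds because $y_0$ has conditional entropy $h>0$ given $(Ty,t)$.

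Let $\eta'$ be any probability with $o\eta'=\sigma\eta'$. Let $t(\omega)\in\mathbb Z_2$ record which registers are nonempty. Since $t(\sigma e)=t(oe)+1$, the law of $t(\sigma e)$ under $\eta'$ is $\chi$. Thus $\eta'$ is concentrated on $\{e:t(\sigma e)\notin\mathbb Z\}$. The map $q$ is a Borel bijection from $Y\times(\mathbb Z_2\setminus\mathbb Z)$ onto this set, and $p$ is injective on the same domain. It follows that $\eta'=q\rho$ for an $F$-invariant probability $\rho$, whose marginals must be $\lambda$ and $\chi$. If $B$ is a residue class modulo $2^k$, then $\rho(\cdot\times B)$ is invariant under $T^{2^k}$ and is dominated by $\lambda$. By ergodicity it equals $2^{-k}\lambda$. Hence $\rho=\lambda\times\chi$ and $\eta'=\eta$.

For (c), let $S=o\circ\sigma^{-1}$ on $W\setminus\{\omega^\emptyset\}$, and let $S$ fix $\omega^\emptyset$. The signed measure $\nu=\sigma j$ satisfies $S\nu=\nu$. Minimality of the Jordan decomposition gives $S\nu^\pm\ge\nu^\pm$, and equality holds because the masses agree. Since $\sigma$ is injective on $\bigcup_rE_r$, this says that $oj^\pm=\sigma j^\pm$. By uniqueness, $j^+$ and $j^-$ are multiples of $\eta$. □

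*Proof of Theorem 4.* We proceed in six steps.

*Step 1: The constants.* Number the possible contents of register $k$ by distinct integers between $0$ and $2^{2^k}$, and write $\#\omega_k$ for the number of $\omega_k$. Since $G$ is dense, we can choose positive $\epsilon_k\in G$ with

$$\sum_{i\ge0}2^{2^i}\epsilon_i\le1,\qquad\sum_{i>k}2^{2^i}\epsilon_i<\epsilon_k\quad\text{for every }k.$$

Then $\Phi(\omega)=\sum_k\epsilon_k\,\#\omega_k$ is a continuous injection of $W$ into $[0,1]$. On $E_r$, the difference $\Phi(\sigma e)-\Phi(oe)$ is a constant $\gamma_r\in G\cap[-1,1]$.

Write $\gamma_r$ as a finite sum of terms $\pm1$ and $\pm\sqrt2$ with all partial sums in $[-2,2]$. To get such an ordering, add a negative term when the partial sum is positive and a positive term otherwise, as long as terms of both signs remain. After that, the partial sums move monotonically to $\gamma_r$.

Put $M_r=\prod_{k\le k_r}(1+2^{2^k})$. Choose integers $0=L_0<L_1<\cdots$ such that $L_r-L_{r-1}$ is at least the number of terms in the sum for $\gamma_r$, and

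$$L_r\ge2^{k_r},\qquad\varphi(n)\ge26M_rn\quad\text{for all }n\ge L_r.\tag{4}$$

Pad the sum for $\gamma_r$ with zeros to length $L_r-L_{r-1}$, and call its successive partial sums $\theta_i$, $L_{r-1}<i\le L_r$. Thus $\theta_{L_r}=\gamma_r$.

Let $\ell=L_r$ on $W_r$, let $\ell(\omega^\emptyset)=\infty$, and put $\ell(e)=\ell(\sigma e)$ for $e\in E$. By (4) and Lemma 4(a),

$$\int\ell\,d\eta=\infty.\tag{5}$$

*Step 2: A controlled walk.* The *nodes* of the walk are

$$[\omega,i]^-\quad(0\le i\le\ell(\omega)),\qquad[\omega,0]^+,\qquad[e,i]^+\quad(1\le i\le\ell(e)),$$

where $\omega\in W$, $e\in E$, and the *height* $i$ is a finite integer. A state is a pair $(z,\xi)$ of a node and a coin $\xi\in\{0,1\}$. The next node $z'$ is determined as follows.

- If $\xi=0$, the height decreases by one, with $[e,1]^+$ going to $[oe,0]^+$. At height zero, $[\omega,0]^+$ and $[\omega,0]^-$ are exchanged instead.
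- If $\xi=1$, the height increases by one. From $[\omega,0]^+$ the walk goes to $[e,1]^+$, where the controller chooses $e$ with $oe=\omega$. At maximal height, $[e,\ell(e)]^+$ and $[\sigma e,\ell(e)]^-$ are exchanged instead.

The next coin is independent of the past and equals $1$ with probability $1/3$. The choice of $e$ is the only decision.

*Step 3: The walk as an inventory system.* Put

$$\Psi([\omega,i]^-)=100i+\Phi(\omega),\qquad\Psi([\omega,0]^+)=10+\Phi(\omega).$$

For $e=(\omega,b)$, put

$$\Psi([e,i]^+)=\begin{cases}100i+40+\Phi(\omega)+\theta_i&\text{if $e\in E_r$ and $i>L_{r-1}$},\\100i+10+10b+\Phi(\omega)&\text{otherwise.}\end{cases}$$

Represent $(z,\xi)$ by the stock $x=\Psi(z)+50\xi$.

This representation is injective. The number $\Psi(z)-100i$ lies in one of the disjoint intervals $[0,1]$, $[10,11]$, $[20,21]$, $[30,31]$ and $[38,43]$. So $x$ determines $i$, $\xi$ and the interval. For the last interval, $i$ determines $r$, $\theta_i$ and the letter $b$, which is the last letter of $v_r$. In every case we recover $\Phi(\omega)$, and hence $z$.

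Each move changes $\Psi$ by a multiple of $10$ of absolute value at most $130$, plus an element of $\{0,\pm1,\pm\sqrt2\}$. For the exchange at maximal height, this follows from $\Phi(oe)+\theta_{L_r}=\Phi(\sigma e)$. Represent the move from $(z,\xi)$ to $z'$ by the order

$$a=300+\Psi(z')-\Psi(z)-50\xi.$$

These orders form a finite set $A\subset G\cap(0,\infty)$. By (3), the next stock is $\Psi(z')$ with probability $2/3$ and $\Psi(z')+50$ with probability $1/3$, as required.

Let $X$ be the set of these stocks and $K^*$ the set of these pairs $(x,a)$. For a fixed height $i$, the formulas distinguish only the finitely many open and closed sets $W_r$ and $E_r$ with $L_{r-1}\le i$. Hence the pairs of height $i$ form a finite union of continuous images of compact sets. Their stocks lie in $[100i,100i+93]$. Therefore $X$ and $K^*$ are closed.

*Step 4: Growth.* Join two nodes when there is a move between them. Deleting the nodes of height zero leaves disjoint paths. These are rays when $\ell=\infty$, and otherwise *bridges* of $2\ell(e)$ nodes leading from $[oe,0]^+$ to $[\sigma e,0]^-$. At most three paths are attached to each pair $[\omega,0]^\pm$.

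Let $L_r\le n<L_{r+1}$ with $r\ge1$, and fix a starting node. In $n$ steps the walk can cross only bridges with $e\in E_1\cup\dots\cup E_r$. These crossings change only registers $0,\dots,k_r$. There are at most two possibilities for the first node of height zero that is visited. Thus the reachable nodes of height zero involve at most $2M_r$ values of $\omega$.

Any other reachable node lies within $n$ steps of one of these nodes on an attached path, or within $n$ steps of the start on the starting path. Counting both values of the coin and using (4), we get

$$N_n(x)\le2\big(2M_r(2+3n)+2n+1\big)\le26M_rn\le\varphi(n).$$

*Step 5: Balanced measures.* Let $\mu$ be a balanced probability on $K^*$. Under $\hat\mu$, the coin is independent of the node and equals $1$ with probability $1/3$. Let $\beta_i$ be the measure on $W$ that gives the mass of the nodes $[\omega,i]^-$. For $i\ge1$, let $\alpha_i$ be the measure on $E$ that gives the mass of the nodes $[e,i]^+$. Let $\alpha_0$ be the measure on $E$ obtained by splitting the mass of $[\omega,0]^+$ according to the choice of $e$ made when $\xi=1$.

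These measures determine $\mu$. Balance is equivalent to the following equations, in which $i\ge1$:

$$3\,o\alpha_0=2\beta_0+2\,o\alpha_1,\qquad3\beta_0=2\,o\alpha_0+2\beta_1,\tag{6}$$

$$3\alpha_i=\alpha_{i-1}+2\alpha_{i+1},\qquad3\beta_i=\beta_{i-1}+2\beta_{i+1}\qquad\text{on }\{\ell>i\},\tag{7}$$

$$3\alpha_i=\alpha_{i-1}+\sigma^{-1}\beta_i,\qquad3\beta_i=\beta_{i-1}+\sigma\alpha_i\qquad\text{on }\{\ell=i\}.\tag{8}$$

Put $j=\alpha_0-2\alpha_1$ and $j'=\beta_0-2\beta_1$. By (7),

$$\alpha_{i-1}-2\alpha_i=j,\qquad\beta_{i-1}-2\beta_i=j'\qquad\text{on }\{\ell\ge i\}.\tag{9}$$

Summing total variations over $i$ gives $\int\ell\,d|j|\le3$ and $\int\ell\,d|j'|\le3$. In particular, $j$ and $j'$ vanish on $\{\ell=\infty\}$.

On $\{\ell=i\}$, equations (8) and (9) give

$$\sigma j=\sigma\alpha_i-\beta_i=-j'.\tag{10}$$

Equation (6) gives

$$oj=2(\beta_0-o\alpha_0)=-j'.\tag{11}$$

Thus $oj=\sigma j$, and $j$ is a multiple of $\eta$ by Lemma 4(c). Since $\int\ell\,d|j|$ is finite, (5) forces $j=0$, and then $j'=0$.

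By (9), we now have $\alpha_i=2^{-i}\alpha_0$ and $\beta_i=2^{-i}\beta_0$ on $\{\ell\ge i\}$. By (11), $o\alpha_0=\beta_0$. By (10), $\sigma\alpha_0=\beta_0$ away from the single point $\omega^\emptyset$, and hence everywhere, because the total masses agree. Lemma 4 yields

$$\alpha_i=\kappa\,2^{-i}\,\eta|_{\{\ell\ge i\}},\qquad\beta_i=\kappa\,2^{-i}\,(\sigma\eta)|_{\{\ell\ge i\}},\tag{12}$$

where $\kappa>0$ is fixed by normalization.

Conversely, the measures (12) have finite total mass and satisfy (6)–(8). So there is exactly one balanced probability $\mu^*$. It is not deterministic, by Lemma 4(b). Its heights have geometric tails, so $\int x\,d\mu^*<\infty$, which gives A5 for $c(x,a)=x$. Assumption A4 holds because the stock has bounded increments, and A8 holds because $K^*$ is closed. The remaining assumptions are immediate. This proves (a).

*Step 6: Removing the restrictions on orders.* Now let $X=\mathbb R$ and $A(x)=A$. For $i\ge0$ and $\xi\in\{0,1\}$, put

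$$u(x)=(i+2\xi-1)^2\qquad\text{on }[100i+50\xi,\ 100i+50\xi+43].$$

Interpolate linearly between these intervals, and put $u=1$ on $(-\infty,0]$. Then $u$ is continuous and nonnegative. There is a constant $C_0$ such that $|u(x)-u(y)|\le C_0(1+|x|)$ whenever $y$ is a successor of $x$.

Let $(x,a)\in K^*$ represent a move from height $i$ to height $i'$ with coin $\xi$. Then $i'^2\le u(x)$ and $i'\ge i-1\ge x/100-2$. Also

$$Qu(x,a)=\tfrac23(i'-1)^2+\tfrac13(i'+1)^2=i'^2-\tfrac23i'+1.$$

Hence $3+u-Qu\ge|x|/150$ on $K^*$. Define

$$c(x,a)=\max\big\{3+u(x)-Qu(x,a),\ |x|/150\big\}+\operatorname{dist}\big((x,a),K^*\big).$$

This cost is continuous and satisfies the bounds in (b). Assumptions A1–A8 follow as before. Moreover, $c\ge3+u-Qu$, with equality exactly on $K^*$.

If $\mu$ is feasible for (P), then $\int|x|\,d\mu<\infty$. Balance gives $\int(u_n-Qu_n)\,d\mu=0$ for $u_n=\min\{u,n\}$. The integrands are dominated by $C_0(1+|x|)$, so $\int(u-Qu)\,d\mu=0$. Therefore $\int c\,d\mu\ge3$, with equality exactly when $\mu(K^*)=1$. By (a), this means $\mu=\mu^*$. □

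Unbounded stock is necessary for an example with finitely many orders in $G$. If the stock stays in a bounded interval, a state reachable in $n$ steps has the form $x+p+q\sqrt2$ with integers $p,q$ and $|q|=O(n)$. Each $q$ allows a bounded number of values of $p$, so Theorem 3 applies.

## 4 Dirac's Transition Laws

Throughout this section $Q(\cdot|x,a)=\delta_{s(x,a)}$, except in the concluding Theorem 7. For $\mu\in\mathcal P$ in a finitely branching model, define the entropy of its randomization by

$$H(\mu)=-\int\log\pi(a|x)\,\mu(d(x,a))\in[0,\infty].$$

It vanishes exactly when $\mu$ is deterministic.

**Theorem 5.** *In a finitely branching model with a Dirac's transition law, every extreme measure $\mu$ satisfies*

$$H(\mu)\le\liminf_{n\to\infty}\frac{\log N_n(x)}{n}\qquad\text{for $\hat\mu$-almost every }x.\tag{13}$$

*Consequently, if such a model satisfies Assumptions A1–A8 and the right side of (13) vanishes for every $x$, then (P) has a deterministic optimal solution.*

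The proof rests on the following lemma, which does not require finite branching.

**Lemma 5.** *Let $\mu$ be extreme for a Dirac's transition law. Then one of the following holds.*

*(a) $\mu$ is uniform on the state-action pairs of a cycle with distinct states.*

*(b) For every $n$ there is a Borel set of paths $(Z_0,\dots,Z_{n-1})$ of probability one in which distinct paths have distinct pairs of endpoints $(x_0,x_n)$.*

*Proof.* Let $M_n=\sum_{i<n}\delta_{Z_i}$. For a bounded random variable $g$, put $\nu_g(C)=\mathbb E[gM_n(C)]$. Then $|\nu_g|\le n\|g\|_\infty\mu$. Since the law is Dirac's, every bounded measurable $u$ satisfies

$$\int(u-Qu)\,d\nu_g=\mathbb E\big[g\,(u(x_0)-u(x_n))\big].$$

Thus $\nu_g$ is balanced if $\mathbb E[g\,|\,x_0,x_n]=0$, and also if $g$ vanishes outside $\{x_n=x_0\}$. In either case Lemma 2 gives

$$\mathbb E\big[g\,(M_n(C)-n\mu(C))\big]=0\qquad\text{for every Borel }C\subseteq K.\tag{14}$$

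Below, $C$ ranges over a countable generating algebra.

Take $g=1_{\{x_n=x_0\}}(M_n(C)-n\mu(C))$ in (14). It follows that $M_n=n\mu$ almost surely on $\{x_n=x_0\}$. If this event has positive probability for some $n\ge1$, take the least such $n$. By stationarity, $x_0,\dots,x_{n-1}$ are then almost surely distinct, and (a) holds.

Otherwise all the states $x_i$ are almost surely distinct. Take $g=M_n(C)-\mathbb E[M_n(C)\,|\,x_0,x_n]$ in (14). This gives $\mathbb Eg^2=0$. So there is a Borel set of admissible paths, of probability one, on which no state is repeated and the endpoints determine $M_n$. For such a path, $M_n$ and $x_0$ determine the whole path. Indeed, $a_0$ is the only action that $M_n$ pairs with $x_0$, then $x_1=s(x_0,a_0)$, and so on. This proves (b). □

*Proof of Theorem 5.* In case (a) of Lemma 5 we have $H(\mu)=0$, and there is nothing to prove. In case (b), for almost every $x$ and every $n$, at most $N_n(x)$ paths of length $n$ have positive $\mathbb P_x$-probability. The probability of such a path is $\prod_{i<n}\pi(a_i|x_i)$.

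By Lemma 2 and the ergodic theorem for nonnegative functions, for almost every $x$,

$$-\frac1n\sum_{i<n}\log\pi(a_i|x_i)\longrightarrow H(\mu)\qquad\text{$\mathbb P_x$-almost surely.}$$

For such $x$ and any real $h'<H(\mu)$, we obtain

$$N_n(x)\,e^{-nh'}\ \ge\ \mathbb P_x\Big(\prod_{i<n}\pi(a_i|x_i)\le e^{-nh'}\Big)\longrightarrow1.$$

This proves (13). The last statement follows from Lemma 1. □

If $A$ is finite and the state reached by an admissible sequence of actions does not depend on their order, then $N_n(x)\le(n+1)^{|A|}$. Hence the phenomenon of Theorem 4 cannot occur in (3) with constant demand.

The same observation applies to a finite menu version of the joint replenishment model of Adelman and Klabjan (2005). There are $d$ items, with demand rates $r_i>0$ and finite storage limits $U_i$. The state space is

$$X=\{x\in\mathbb R^d:0\le x\le U,\ \min_ix_i=0\}.$$

The menu $A\subset\mathbb R^d_+$ is finite, and for each $i$ it contains a shipment of item $i$ alone, of size $q_i\in(0,U_i]$. Put

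$$A(x)=\{a\in A:x+a\le U\},\qquad\tau(x,a)=\min_i\frac{x_i+a_i}{r_i},\qquad s(x,a)=x+a-\tau(x,a)\,r.$$

Holding times may be zero.

**Corollary 1.** *In this model, (P) has a deterministic optimal solution for every continuous cost $c\ge1$.*

*Proof.* The set $K$ is compact and $s$, $\tau$ and $c$ are continuous, so only A5 needs checking. Always ship $q_i$ units of an item $i$ that is out of stock. Successive shipments of item $i$ are then at least $q_i/r_i$ time units apart. If the first $n$ transitions take time $t_n$, then $n\le\sum_i(1+r_it_n/q_i)$. Thus the average cost is finite.

After $n$ transitions the state is $x_0+\sum_{k<n}a_k-t_nr$, and $t_n$ is determined by the condition that the smallest coordinate is zero. So the state depends only on $x_0$ and on how often each shipment was used. Hence $N_n(x)\le(n+1)^{|A|}$, and Theorem 5 applies. □

For comparison, we recall the recurrence assumption of Klabjan and Adelman.

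**Assumption A9.** For each nonempty Borel set, some measurable feedback steers every outside state into that set in finitely many steps. The total cost and time are bounded independently of the set and the state.

This assumption fails in Corollary 1 whenever $d\ge2$, because $X$ is uncountable and only countably many states are reachable from a given one.

We next show that (13) is attained at every positive rate, and that Assumption A9 does not guarantee a deterministic optimal solution.

**Theorem 6.** *(a) For every $h>0$ there is a model with compact $X$, finite $A$ and a Dirac's transition law that satisfies Assumptions A1–A8 and has exactly one balanced probability $\mu$. Moreover,*

$$H(\mu)=\lim_{n\to\infty}\frac1n\log\sup_xN_n(x)=h.$$

*(b) Let $X=A=A(x)=[0,1]$, $s(x,a)=a$ and $\tau\equiv1$. There is a $C^\infty$ cost for which Assumptions A1–A9 hold and the only optimal solution of (P) is not deterministic. No stationary deterministic policy that attains $J^*$ from every state has an invariant distribution.*

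*Proof.* (a) Take $Y$ from Theorem 2 with $\log m>h$. Let $X=Y$, $A(y)=\{a\in\{1,\dots,m\}:ya\in Y\}$, $s(y,a)=ya$, $\tau\equiv1$ and $c\equiv0$. The map $s$ is a homeomorphism from $K$ onto $Y$, and A1–A8 hold.

For any probability $\mu$ on $K$ we have $\hat\mu=T(s\mu)$. Balance says that $\hat\mu=s\mu$, so it holds exactly when $s\mu$ is $T$-invariant, that is, when $s\mu=\lambda$. This measure $\mu$ is extreme, being the only point of $\mathcal P$, and $H(\mu)=h$. The number $N_n(y)$ is at most the number of words of $\mathcal L$ of length at most $n$, which is $e^{hn+o(n)}$. The matching lower bound is (13).

(b) Take $m=2$ and a continuous injection $\iota:Y\to[0,1]$. The set $\Gamma=\{(\iota(Ty),\iota(y)):y\in Y\}$ is compact, so it is the zero set of a nonnegative $C^\infty$ function $c$. Assumptions A1–A8 are immediate, and A9 holds because every state can be reached in one step.

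The balanced probabilities concentrated on $\Gamma$ correspond to those in (a). There is exactly one, and it is not deterministic. It is the only feasible solution of cost zero, so it is the only optimal solution and $J^*=0$.

Suppose that $J(f,x)=0$ for every $x$ and that $\nu$ is invariant under $f$. By invariance and bounded convergence, $\int c(x,f(x))\,\nu(dx)=0$. Then $\nu(dx)\delta_{f(x)}(da)$ is a deterministic optimal solution, a contradiction. □

In particular, the optimal policy that Klabjan and Adelman obtain under Assumptions A1–A9 cannot in general be chosen to have an invariant distribution.

We conclude by collecting the two thresholds.

**Theorem 7.** *For $\varphi:\mathbb N\to[1,\infty)$, let $\mathcal M(\varphi)$ be the class of finitely branching SMDPs that satisfy Assumptions A1–A8 and $\sup_xN_n(x)\le\varphi(n)$ for all large $n$.*

*(a) The program (P) has a deterministic optimal solution for every model in $\mathcal M(\varphi)$ if and only if*
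$$\liminf_{n\to\infty}\frac{\varphi(n)}{n}<\infty.$$

*(b) The program (P) has a deterministic optimal solution for every model in $\mathcal M(\varphi)$ with a Dirac's transition law if and only if*
$$\liminf_{n\to\infty}\frac{\log\varphi(n)}{n}=0.$$

*Proof.* Part (a) follows from Theorems 3 and 4(a). Sufficiency in (b) follows from Theorem 5. If the lower limit in (b) is positive, apply Theorem 6(a) with a smaller $h>0$. □
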